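\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\bar g}
\newcommand{\teff}{\tau^\star}
\newcommand{\Topt}{\mathsf{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\textbf{The Minimax Runtime of Federated Learning with Pairwise Data Heterogeneity and Network Latencies}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), a server can shorten its rounds by leaving out slow clients, but its updates then become biased. Harshvardhan, Yu, Rosing and Mazumdar studied this tradeoff for smooth Polyak--\L{}ojasiewicz losses, given the delay of each client and a bound on the gradient difference of each pair. For sufficiently mild heterogeneity, they bounded the time that two selection schemes take to get near the optimum. We determine the minimax wall-clock time in their model, for every vector of delays and every choice of pairwise bounds, up to universal constant factors in the time and the target accuracy. It is the condition number times an integral of an \emph{effective delay}, which is given by a semidefinite program. The upper bound is attained by FedAvg with a random deadline and suitable aggregation weights. It has no error floor and places no restriction on the heterogeneity. The lower bound holds for adaptive, randomized and asynchronous algorithms once the condition number exceeds a universal constant. With $m$ clients, the random deadline can beat every fixed set of clients by a factor of order $\sqrt m$.
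\end{abstract}

\section{Introduction}
\label{sec:intro}

Federated learning (FL)~\cite{mcmahan} trains one model on data that remain on many devices, called \textit{clients}. Two differences between clients govern how long this takes. Because of \textit{latency heterogeneity}, a round that waits for everyone is slow. Because of \textit{data heterogeneity}, a round that waits only for the fast clients may move the model in the wrong direction.

Harshvardhan, Yu, Rosing and Mazumdar~\cite{source} proposed a model that captures both. Client $i$ has a loss $f_i$ and a delay $\tau_i$. The average loss $f$ is $L$-smooth and satisfies the Polyak--\L{}ojasiewicz (P\L{}) inequality with constant $\mu$, and each pair of clients satisfies $\norm{\nabla f_i-\nabla f_j}\le B_{ij}\norm{\nabla f}+\Gamma_{ij}$. Write $\kappa=L/\mu$ and let $\Delta$ bound the initial suboptimality. Their main result~\cite[Theorem~2]{source} says that FedAvg on a fixed set $S$ reaches
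\begin{equation}\label{eq:source}
\text{error }\ \epsilon+\frac{\Gamma_S}{\mu(1-B_S)}
\qquad\text{in time}\qquad
\kappa\,\frac{\max_{i\in S}\tau_i}{1-B_S}\,\ln\frac{\Delta}{\epsilon},
\end{equation}
where $B_S$ and $\Gamma_S$ measure how well $S$ represents the other clients. A companion result~\cite[Theorem~5]{source} treats clients sampled independently from a fixed distribution.

These results leave three gaps. They assume that the $B_{ij}$ are small on average. They have an error floor, which the selection rule does not control. Finally, the schemes are optimal in the sense of minimizing their own upper bounds, which does not tell us how fast another algorithm could be. We close all three gaps. We define an effective delay $\teff(u)$, which depends only on the delays, the pairwise bounds and a level $u>0$, and show that the minimax time $\Topt(\epsilon)$ to reach error $\epsilon$ satisfies
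\begin{equation}\label{eq:main}
c\,\kappa\int_{2^{11}\mu\epsilon}^{\mu\Delta}\teff(u)\,\frac{du}{u}
\;\le\;\Topt(\epsilon)\;\le\;
5\,\kappa\int_{\mu\epsilon/4}^{\mu\Delta}\teff(u)\,\frac{du}{u}
\end{equation}
whenever $\kappa\ge\kappa_0$ and $\epsilon\le 2^{-11}\Delta$. The constants $c,\kappa_0>0$ are universal.

\subsection{Main Contributions}

\textbf{Algorithm Design} Our scheme, \texttt{RandomDeadline} (Algorithm~\ref{alg:main}), draws a deadline in each round and aggregates the clients that can meet it. The law of the deadline and the weights come from a semidefinite program whose size does not depend on the model dimension. The scheme reaches any accuracy under any pairwise bounds (Theorem~\ref{thm:upper}). Up to constants, its guarantee is never worse than either guarantee of~\cite{source} (Remark~\ref{rem:compare}).

\textbf{Theoretical Optimality} Theorem~\ref{thm:lower} proves the lower bound in~\eqref{eq:main}. It holds separately for each choice of $(\tau_i)$, $(B_{ij})$ and $(\Gamma_{ij})$, and the hard instance obeys the pairwise bounds exactly. Exactness matters, because multiplying the $B_{ij}$ by a constant can change the runtime by an arbitrarily large factor. It follows that asynchrony, momentum, stored gradients and adaptive selection cannot improve on \texttt{RandomDeadline} in this model, beyond the constants in~\eqref{eq:main}.

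\textbf{Explicit Runtimes} We evaluate the runtime in several cases (Section~\ref{sec:interpretation}). In one of them the optimum is $\Theta(\sqrt m\,\kappa\ln(\Delta/\epsilon))$, while every method that always waits for the same clients needs $\Omega(m\kappa\ln(\Delta/\epsilon))$. We also obtain the minimax time for finding stationary points without the P\L{} condition.

\section{Related Works}
\label{sec:related}

The relevant literature consists of client selection rules, which come with upper bounds, and complexity lower bounds, which have been proved in coarser models of heterogeneity.

\textbf{Data Heterogeneity in FL} Importance sampling of clients~\cite{chen} reduces the variance of an unbiased update. DivFL~\cite{divfl} accepts a bias and lets each selected client stand in for similar ones, following coreset selection~\cite{craig}. Such rules can be analyzed through gradient descent with biased gradients~\cite{biased}, whose descent inequality we also use. Scaman et al.~\cite{scaman} relate the attainable optimization error to the error of the best gradient estimator. These works do not account for client delays.

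\textbf{Latency Heterogeneity in FL} FLANP~\cite{flanp} begins with the fastest clients and adds slower ones as the accuracy improves. Our stages follow the same idea, which also appears in work on oracles of tunable accuracy~\cite{vandessel,gupta}. Tyurin and Richt\'arik~\cite{tr23} found the optimal times for stochastic optimization with identical clients and with arbitrarily different clients; see~\cite{maranjyan} for asynchronous methods attaining them. Without noise, these two cases cost the smallest and the largest delay per iteration, respectively. The effective delay describes the cases in between.

\textbf{Both Heterogeneities in FL} Luo et al.~\cite{luo} choose sampling probabilities by minimizing a runtime bound under bounded gradients. The closest work to ours is~\cite{source}, whose model we adopt. Tyurin~\cite{tyurin26} recently showed that uniform first- and second-order similarity do not improve the noise term of the optimal time when the target error is small. Our result concerns exact gradients and a full matrix of pairwise bounds, and it includes the accuracies at which similarity does help.

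\textbf{Lower Bounds and Techniques} Yue, Fang and Lin~\cite{yue} proved that deterministic methods need $\Omega(\kappa\ln(1/\epsilon))$ gradients on P\L{} functions, and Bai, Liu and Luo~\cite{bai} treated finite sums and networks. Vasin and Gasnikov~\cite{vasin} gave a lower bound for linear-span methods with relative gradient error on strongly convex quadratics. Our hard instance borrows the geometrically shrinking chain of~\cite{yue}, the gating and random rotation of~\cite{ws16,carmon}, and the smoothed progress indicator of~\cite{arjevani}. The new step is to split the chain among the clients so that each sees ahead by an amount proportional to its delay, while all pairwise bounds hold. In the upper bound, the use of Gram matrices follows performance estimation~\cite{drori}. Randomizing between cheap and expensive gradients is familiar from multilevel methods~\cite{hu}.

To our knowledge, no earlier work proves a runtime lower bound that is tight for given pairwise bounds and delays.

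\section{Motivation}
\label{sec:motivation}

An example shows why a sharper analysis of fixed sets would not be enough. Let $m$ be a perfect square, and take $\tau_i=i$, $B_{ij}=1$ and $\Gamma_{ij}=0$ for $i\neq j$. Let $g_1,\dots,g_m$ be the client gradients at some point, with mean $\bg$. Suppose a round has expected duration $\bar\tau$ and estimates $\bg$ with mean squared error at most $(1-\gamma)\norm{\bg}^2$. As in~\eqref{eq:source}, the resulting runtime bound is proportional to $\bar\tau/\gamma$.

\begin{itemize}
\item \textit{A fixed set.} Let $j$ be its slowest member. For any vector $e$, the gradients
\begin{equation}\label{eq:badtuple}
g_i=\tfrac jm\,e\quad(i\le j),\qquad g_i=\big(1+\tfrac jm\big)e\quad(i>j)
\end{equation}
have mean $e$ and obey the pairwise bounds. Every weighted average over the set has error $(1-j/m)\norm{e}$. Hence $\gamma\le 2j/m$ and $\bar\tau/\gamma\ge m/2$.

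\item \textit{A random deadline.} Let $k=\sqrt m$ and let $\hat g$ be the mean of $g_1,\dots,g_k$. Then
\begin{equation}\label{eq:mixing}
\norm{\bg}^2\ge\frac1m\sum_{i}\norm{g_i-g_1}^2
=\norm{g_1-\bg}^2+\frac1m\sum_i\norm{g_i-\bg}^2
\ge\norm{g_1-\bg}^2+\frac1k\norm{\hat g-\bg}^2 .
\end{equation}
Use $g_1$ with probability $k/(k+1)$ and $\hat g$ otherwise. By~\eqref{eq:mixing} we may take $\gamma=1/(k+1)$. Since $\bar\tau=2k/(k+1)$, this gives $\bar\tau/\gamma=2\sqrt m$.
\end{itemize}

\paragraph{Findings and Key Insights} Each deadline has a bad configuration of gradients, but no configuration is bad for all deadlines together. A random deadline exploits this. The example also suggests how to prove a lower bound: take the configuration that is worst against all deadlines at once, and build losses that present it to the algorithm at every step.

\section{Problem Setting}
\label{sec:setting}

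There are $m$ clients, with differentiable losses $f_i:\R^d\to\R$ and delays $0<\tau_1\le\dots\le\tau_m$. The objective is $f=\frac1m\sum_i f_i$, with minimum value $f^\star$. We use Assumptions~1 and~2 of~\cite{source}, and neither of the two bounded heterogeneity assumptions made there.

\begin{assumption}[Pairwise Heterogeneity]\label{as:het}
For given symmetric nonnegative matrices $B$ and $\Gamma$,
\[
\norm{\nabla f_i(w)-\nabla f_j(w)}\le B_{ij}\norm{\nabla f(w)}+\Gamma_{ij}\qquad\text{for all } i,j\in[m],\ w\in\R^d .
\]
\end{assumption}

\begin{assumption}[Loss]\label{as:loss}
The gradient $\nabla f$ is $L$-Lipschitz, and $\norm{\nabla f(w)}^2\ge2\mu(f(w)-f^\star)$ for all $w$, where $\kappa=L/\mu\ge1$. Moreover, $f(0)-f^\star\le\Delta$.
\end{assumption}

An \emph{algorithm} knows $d$, the delays and the constants in these assumptions. At any time $T\ge0$ it may send a point $w$ to a client $i$, and it receives $(f_i(w),\nabla f_i(w))$ at time $T+\tau_i$. Eventually it stops and outputs a point $\hat w$. Its actions up to any time are measurable functions of a random seed and of the answers received by that time. Server computation is free, and a client may have many queries pending. We require only that, for each finite horizon, the number of queries is at most a polynomial in $d$, whatever the answers are.

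The \emph{minimax runtime} $\Topt(\epsilon)$ is the infimum of the worst-case expected stopping time over algorithms that guarantee $\E f(\hat w)-f^\star\le\epsilon$. Both the guarantee and the worst case range over all $d$ and all losses satisfying Assumptions~\ref{as:het} and~\ref{as:loss}.

\textit{Notation:} We write $[m]=\{1,\dots,m\}$, $\one$ for the all-ones vector and $a_+=\max\{a,0\}$. For weights $\lambda=(\lambda_{ij})_{i<j}$, the Laplacian $\mathcal L(\lambda)$ is the symmetric matrix with $a^\top\mathcal L(\lambda)a=\sum_{i<j}\lambda_{ij}(a_i-a_j)^2$.

\section{Proposed Client Selection Scheme}
\label{sec:scheme}

We first define the effective delay, then give a scheme that attains it, and then show that no algorithm does better. All proofs are in the Appendix.

\subsection{Effective Delay}

Call a tuple $g=(g_1,\dots,g_m)$ of vectors in a Euclidean space, with mean $\bg$, \emph{admissible} if $\norm{g_i-g_j}\le B_{ij}\norm{\bg}+\Gamma_{ij}$ for all $i,j$. Assumption~\ref{as:het} says that the client gradients are admissible at every point. A round of length $\tau_k$ can use the first $k$ clients. The smallest error it could have, with weights summing to one, is
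\[
r_k(g)=\operatorname{dist}\big(\bg,\ \operatorname{aff}\{g_1,\dots,g_k\}\big),
\]
where $\operatorname{aff}$ is the affine hull. A gradient step with this error lowers $f$ by at least $(\norm{\bg}^2-r_k(g)^2)/(2L)$. We compare this decrease with its cost $\tau_k$.

\begin{definition}[Effective Delay]\label{def:eff}
For $u>0$, define $\teff(u)$ by
\[
\frac1{\teff(u)}=\inf_{\substack{g\ \mathrm{admissible}\\ \norm{\bg}^2>u}}\ \max_{k\in[m]}\ \frac{\norm{\bg}^2-r_k(g)^2}{\tau_k\,(\norm{\bg}^2-u)} .
\]
For $0<\epsilon\le\Delta$, let $I(\epsilon)=\int_{\mu\epsilon}^{\mu\Delta}\teff(u)\,du/u$.
\end{definition}

The level $u$ is the squared gradient norm below which we stop asking for progress. Every runtime bound of the form~\eqref{eq:source} that comes from a bias estimate is an upper bound on $\teff$.

\begin{lemma}[Comparison]\label{lem:compare}
The function $\teff$ is nonincreasing, and $\tau_1\le\teff(u)\le\tau_m$. Let $(S,\alpha)$ be a random set of clients with weights summing to one. Suppose that, for some $B'<1$ and all admissible $g$,
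\[
\E\Big\lVert\sum_{i\in S}\alpha_ig_i-\bg\Big\rVert^2\le B'\norm{\bg}^2+\Gamma' .
\]
Then $\teff(u)\le\E[\max_{i\in S}\tau_i]/(1-B')$ for every positive $u\ge\Gamma'/(1-B')$.
\end{lemma}

\subsection{\texttt{RandomDeadline}}

In Definition~\ref{def:eff}, the deadline and the weights are chosen after seeing all the gradients. A server must choose them beforehand. We show that nothing is lost if the deadline is random. Let $c_{ij}=(B_{ij},\Gamma_{ij})^\top$, and consider the following semidefinite program in $v\in\R$, $q\in\R^m_{\ge0}$, $\lambda_{ij}\ge0$ and $Y\in\R^{m\times m}$:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{maximize } v\quad\text{subject to}\quad
&\sum_kq_k\tau_k=1,\qquad \one^\top Y=0,\qquad Y_{ik}=-\frac{q_k}{m}\quad(i>k),\\
&\begin{pmatrix}\mathcal L(\lambda)&Y\\ Y^\top&\diag(q)\end{pmatrix}\succeq0,\qquad
\sum_{i<j}\lambda_{ij}c_{ij}c_{ij}^\top\preceq\begin{pmatrix}\sum_kq_k-v&0\\0&vu\end{pmatrix}.
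\end{aligned}
\end{equation}
A feasible point defines a selection rule through
\begin{equation}\label{eq:rule}
\bar\tau=\frac1{\sum_kq_k},\qquad p_k=\bar\tau q_k,\qquad \alpha^k_i=\frac1m+\frac{Y_{ik}}{q_k}\quad(q_k>0).
\end{equation}
The rule selects the clients $1,\dots,k$ with probability $p_k$ and gives them the weights $\alpha^k$. These weights sum to one and vanish for $i>k$, and they may be negative. The expected duration of a round is $\sum_kp_k\tau_k=\bar\tau$.

\begin{lemma}[Expected Bias]\label{lem:sdp}
Every feasible point of~\eqref{eq:sdp} satisfies $v\bar\tau\le1$ and, for all admissible $g$,
\begin{equation}\label{eq:bias}
\sum_kp_k\Big\lVert\sum_{i\le k}\alpha_i^kg_i-\bg\Big\rVert^2\le\norm{\bg}^2-v\bar\tau\,(\norm{\bg}^2-u).
\end{equation}
The supremum of $v$ in~\eqref{eq:sdp} is exactly $1/\teff(u)$.
\end{lemma}

Inequality~\eqref{eq:bias} also holds when $\norm{\bg}^2\le u$, although such tuples do not appear in Definition~\ref{def:eff}. The server therefore never has to test whether the true gradient is small, which could require waiting for the slowest client. Algorithm~\ref{alg:main} simply lowers $u$ on a fixed schedule.

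\begin{algorithm}[t]
\caption{\texttt{RandomDeadline}}
\label{alg:main}
\begin{algorithmic}
\REQUIRE Delays $(\tau_i)$, matrices $B,\Gamma$, constants $L,\mu,\Delta$, accuracy $\epsilon$
\STATE $w\gets0$
\FOR{$s=1$ to $\lceil\log_2(\Delta/\epsilon)\rceil$}
\STATE Find a feasible point of~\eqref{eq:sdp} at $u=2^{-s}\mu\Delta$ whose value $v$ is at least $3/4$ of the supremum
\STATE Compute $\bar\tau$, $p$ and $(\alpha^k)$ from~\eqref{eq:rule}
\FOR{$\lceil\kappa\ln3/(v\bar\tau)\rceil$ rounds}
\STATE Draw $k\sim p$ and send $w$ to the clients $1,\dots,k$
\STATE Receive $w^i=w-\frac1L\nabla f_i(w)$ from each, and set $w\gets\sum_{i\le k}\alpha^k_iw^i$
\ENDFOR
\ENDFOR
\STATE Return $\hat w=w$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let Assumptions~\ref{as:het} and~\ref{as:loss} hold. For any feasible point of~\eqref{eq:sdp}, $R$ rounds of the inner loop started at $w_0$ give
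\begin{equation}\label{eq:contract}
\E f(w_R)-f^\star-\frac u{2\mu}\le\Big(1-\frac{v\bar\tau}{\kappa}\Big)^R\Big(f(w_0)-f^\star-\frac u{2\mu}\Big).
\end{equation}
For every $0<\epsilon<\Delta$, Algorithm~\ref{alg:main} achieves $\E f(\hat w)-f^\star\le\epsilon$ in expected time at most $5\kappa I(\epsilon/4)$.
\end{theorem}

\begin{remark}[Runtime]\label{rem:compare}
The two schemes of~\cite{source} satisfy the hypothesis of Lemma~\ref{lem:compare}, with $(B',\Gamma')$ equal to the pairs $(B_S,\Gamma_S)$ and $(B_p,\Gamma_p)$ defined there. This is the content of~\cite[Lemmas~1 and~4]{source}, whose proofs use only admissibility. Hence~\eqref{eq:contract} at a single level already recovers~\eqref{eq:source} and its sampling counterpart, up to constants, for every set and every sampling distribution that they cover.
\end{remark}

\subsection{A Matching Lower Bound}

The hard objective is a chain of blocks of coordinates, which must be solved in order. Within the current block, its gradient is spread evenly over the coordinates that the algorithm has not yet found. We multiply these gradient entries by factors that depend on the client. The factors must average to one, respect the pairwise bounds, and let a fast client see only a few new coordinates. A nearly worst tuple in Definition~\ref{def:eff} supplies them.

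\begin{lemma}[Masks]\label{lem:mask}
Let $u>0$, $0<\hat\tau<\teff(u)$ and $0<\sigma<1$, and let $n'$ be a positive integer. There is a matrix $\Phi\in\R^{m\times n'}$ such that
\begin{enumerate}
\item[(i)] $\frac1m\sum_j\Phi_{js}=1$ for every $s$;
\item[(ii)] $\sum_s(\Phi_{is}-\Phi_{js})^2\le(1-\sigma)\,n'\,(B_{ij}+\Gamma_{ij}/\sqrt u)^2$ for all $i,j$;
\item[(iii)] $\Phi_{js}=0$ whenever $s>(\sigma+\tau_j/\hat\tau)\,n'+m$.
\end{enumerate}
\end{lemma}

By (iii), a query to client $j$ reveals roughly a fraction $\tau_j/\hat\tau$ of the block and takes time $\tau_j$. A block therefore costs time of order $\hat\tau$, whichever clients are used. One difficulty remains: a masked gradient field need not be the gradient of a function. We resolve it by applying the masks only in very thin slabs around the coordinate hyperplanes. The client losses are then so close in value that a partition of unity can join them, with an error absorbed by the slack $\sigma$.

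\begin{theorem}[Lower Bound]\label{thm:lower}
There are universal constants $c,\kappa_0>0$ such that, for every $m$, all delays, all $B$ and $\Gamma$, every $\kappa\ge\kappa_0$ and every $0<\epsilon\le2^{-11}\Delta$,
\[
\Topt(\epsilon)\ge c\,\kappa\,I(2^{11}\epsilon).
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give~\eqref{eq:main}.

\begin{remark}[Scope]
The hard instances have high dimension. As in~\cite{source}, only $f$ is required to be $L$-smooth, and the smoothness constants of our individual $f_i$ are much larger than $L$. The analysis in~\cite{source} uses one local step per round, as does our model. If client $i$ could make $E$ adaptive evaluations in time $\tau_i$, the lower bound divided by $E$ would still hold, since such an algorithm can be simulated with delays $\tau_i/E$.
\end{remark}

\subsection{Computational Efficiency}

Program~\eqref{eq:sdp} has $O(m^2)$ variables and two matrix inequalities, of orders $2m$ and $2$. It is solved once per stage, and only to within a constant factor. It does not involve the losses or the dimension, so all stages can be prepared before training. If $\Gamma=0$, one solution serves every stage. A round then costs the server one random draw and one weighted sum.

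\section{Interpreting the Effective Delay}
\label{sec:interpretation}

The effective delay can be estimated by asking how well the fast clients cover the population. Let $d_u$ be the shortest-path distance on $[m]$ with edge lengths $B_{ij}+\Gamma_{ij}/\sqrt u$, and put
\[
\rho_k(u)=\frac1m\sum_{j=1}^m\min_{i\le k}d_u(i,j),\qquad k(u)=\min\{k:\rho_k(u)<1\}.
\]

\begin{proposition}[Covering Bounds]\label{prop:cover}
For every $u>0$,
\[
\tfrac12\,\tau_{k(2u)}\le\teff(u)\le\min_{k\ge k(u)}\frac{\tau_k}{1-\rho_k(u)^2}.
\]
If $B=0$, then also $\teff(u)\le\frac43\tau_{k(u/4)}$.
\end{proposition}

The upper estimate uses the proxy weights of~\cite{craig,divfl,source}. In the next three examples we assume $\kappa\ge\kappa_0$ and $\epsilon\le2^{-12}\Delta$.

\paragraph{Additive heterogeneity} If $B=0$, Proposition~\ref{prop:cover} determines the runtime explicitly. For instance, let $\Gamma_{ij}=G$ for $i\ne j$, and take the long-tailed delays $\tau_k=(m/(m-k+1))^a$ with $a>0$ fixed. Then $\rho_k(u)=(1-k/m)G/\sqrt u$, so $\teff(u)$ has order $\max\{1,\min\{m,G/\sqrt u\}\}^a$. For $G^2/m^2\le\mu\epsilon\le G^2$, integration gives
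\[
\Topt(\epsilon)=\Theta\Big(\kappa\ln\frac\Delta\epsilon+\kappa\Big(\frac{G^2}{\mu\epsilon}\Big)^{a/2}\Big),
\]
with constants depending on $a$. The logarithm and the polynomial are added here, whereas~\eqref{eq:source} multiplies them.

\paragraph{Relative heterogeneity} If $\Gamma=0$, admissibility is invariant under scaling. Then $\teff$ is constant and $\Topt(\epsilon)=\Theta(\kappa\teff\ln(\Delta/\epsilon))$. For two clients with $B_{12}=2a<2$, we have $r_1(g)\le a\norm{\bg}$, with equality possible, so $\teff=\min\{\tau_1/(1-a^2),\tau_2\}$. Taking $\tau_2$ large shows that the slowdown $1/(1-a^2)$ of gradient descent with relative error $a$~\cite{biased} is unavoidable on P\L{} functions.

\paragraph{Many different speeds} In general, the upper estimate in Proposition~\ref{prop:cover} can be far from $\teff$, and so can every fixed set.

\begin{proposition}[Separation]\label{prop:sep}
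In the example of Section~\ref{sec:motivation}, $\Topt(\epsilon)=\Theta(\sqrt m\,\kappa\ln(\Delta/\epsilon))$. Every algorithm that works in synchronous rounds on one fixed set of clients needs time $\Omega(m\kappa\ln(\Delta/\epsilon))$, whatever its update rule.
\end{proposition}

\paragraph{Beyond the P\L{} condition} The same quantity governs general smooth losses.

\begin{proposition}[Stationary Points]\label{prop:nc}
Drop the P\L{} inequality from Assumption~\ref{as:loss}, and let $0<\epsilon\le2^{-11}L\Delta/\kappa_0$. The minimax expected time to achieve $\E\norm{\nabla f(\hat w)}^2\le\epsilon$ is $O(L\Delta\,\teff(\epsilon/2)/\epsilon)$ and $\Omega(L\Delta\,\teff(2^{11}\epsilon)/\epsilon)$.
\end{proposition}

\section{Conclusion}

Under pairwise heterogeneity bounds and fixed delays, one semidefinite program determines both an optimal selection rule and a hard instance for all algorithms. Synchronous FedAvg is minimax optimal once its deadline is randomized and its weights are chosen from this program. Our results are theoretical, and they assume exact gradients and known pairwise bounds. We leave open the optimal time with noisy gradients, and the optimal time when each local loss is itself $L$-smooth.

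\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:compare}}

Since $r_m(g)=0$, the maximum in Definition~\ref{def:eff} is at least $1/\tau_m$. Increasing $u$ increases this positive maximum and shrinks the set of tuples, so $\teff$ is nonincreasing. Tuples with $g_1=\dots=g_m$ and $\norm{\bg}\to\infty$ give $\teff\ge\tau_1$.

For the last claim, let $g$ be admissible with $\norm{\bg}^2>u$, and let $k=\max S$. The aggregate lies in $\operatorname{aff}\{g_1,\dots,g_k\}$, so its error is at least $r_k(g)$. Therefore
\[
(1-B')(\norm{\bg}^2-u)\le\E\big[\norm{\bg}^2-r_k(g)^2\big]\le\E[\tau_k]\,\max_{l\in[m]}\frac{\norm{\bg}^2-r_l(g)^2}{\tau_l}.
\]
Divide by $\E[\tau_k](\norm{\bg}^2-u)$ and take the infimum over $g$. \qed

\subsection{Proof of Lemma~\ref{lem:sdp}}

By the Schur complement, the first matrix inequality in~\eqref{eq:sdp} holds if and only if the $k$th column of $Y$ vanishes whenever $q_k=0$, and
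\begin{equation}\label{eq:schur}
\sum_{k:\,q_k>0}q_k\Big(\alpha^k-\frac\one m\Big)\Big(\alpha^k-\frac\one m\Big)^{\top}\preceq\mathcal L(\lambda).
\end{equation}

\paragraph{Feasible points satisfy~\eqref{eq:bias}.} Let $g$ be admissible. Take the trace of~\eqref{eq:schur} against the Gram matrix of $g$, and evaluate the second matrix inequality at the vector $(\norm{\bg},1)$. This gives
\begin{align*}
\sum_kq_k\Big\lVert\sum_i\alpha^k_ig_i-\bg\Big\rVert^2
&\le\sum_{i<j}\lambda_{ij}\norm{g_i-g_j}^2
\le\sum_{i<j}\lambda_{ij}(B_{ij}\norm{\bg}+\Gamma_{ij})^2\\
&\le\Big(\sum_kq_k-v\Big)\norm{\bg}^2+vu .
\end{align*}
Multiplying by $\bar\tau$ proves~\eqref{eq:bias}. The diagonal of the second matrix inequality gives $0\le v\le\sum_kq_k$, that is, $0\le v\bar\tau\le1$. The display also gives $\sum_kq_k(\norm{\bg}^2-r_k(g)^2)\ge v(\norm{\bg}^2-u)$. As $\sum_kq_k\tau_k=1$, it follows that $v\le1/\teff(u)$.

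\paragraph{Every $0<v<1/\teff(u)$ is attained.} Let $\mathcal C$ be the compact convex set of pairs $(Q,Z)$ of positive semidefinite matrices, of orders $m$ and $2$, with $Q\one=0$ and $\tr Q+\tr Z=1$. Let $\mathcal A_k$ be the set of $\alpha\in\R^m$ that are supported on $[k]$ and sum to one. For $i<j$ and for $\alpha\in\mathcal A_k$, define linear functions of $(Q,Z)$ by
\[
h_{ij}=Q_{ii}+Q_{jj}-2Q_{ij}-c_{ij}^\top Zc_{ij},\qquad
h_{k,\alpha}=Z_{11}-\alpha^\top Q\alpha-v\tau_k(Z_{11}-uZ_{22}).
\]

We claim that at each point of $\mathcal C$ one of these functions is strictly positive. Suppose all $h_{ij}\le0$, and write $x=Z_{11}$ and $y=Z_{22}$. Choose vectors $e_1,\dots,e_m$ with Gram matrix $Q$. They sum to zero. Since $Z_{12}\le\sqrt{xy}$, they satisfy $\norm{e_i-e_j}\le B_{ij}\sqrt x+\Gamma_{ij}\sqrt y$. In particular $(x,y)\ne(0,0)$, since otherwise both $Q$ and $Z$ would vanish.

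If $x\le uy$, then $h_{m,\one/m}=x+v\tau_m(uy-x)>0$. If $x>uy$, take $y<y'<x/u$ and a unit vector $e$. The tuple $g_i=(e_i+\sqrt x\,e)/\sqrt{y'}$ is admissible, with $\norm{\bg}^2=x/y'>u$ and $r_k(g)^2=\min_{\alpha\in\mathcal A_k}\alpha^\top Q\alpha/y'$. Apply Definition~\ref{def:eff} and let $y'\downarrow y$ to get
\[
\max_k\max_{\alpha\in\mathcal A_k}\frac{x-\alpha^\top Q\alpha}{\tau_k}\ge\frac{x-uy}{\teff(u)}>v(x-uy).
\]
This proves the claim.

By compactness, finitely many of the functions already have a positive maximum everywhere on $\mathcal C$. By the minimax theorem, some convex combination of them is positive on all of $\mathcal C$. Since $h_{k,\alpha}$ is concave in $\alpha$, we may merge the terms with the same $k$ by averaging their vectors $\alpha$. We obtain $q,\lambda\ge0$ and $\alpha^k\in\mathcal A_k$ with
\[
\sum_kq_kh_{k,\alpha^k}+\sum_{i<j}\lambda_{ij}h_{ij}>0\quad\text{on }\mathcal C .
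\]
Here $q\ne0$, because all $h_{ij}\le0$ when $Q=0$. Rescale so that $\sum_kq_k\tau_k=1$. Taking $Q=0$ gives the second matrix inequality in~\eqref{eq:sdp}. Taking $Z=0$ and $Q=aa^\top$ with a unit vector $a\perp\one$ gives~\eqref{eq:schur} on $\one^\perp$. Both sides of~\eqref{eq:schur} annihilate $\one$, so it holds on $\R^m$. The matrix $Y$ with columns $q_k(\alpha^k-\one/m)$ completes a feasible point. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Since the weights sum to one, a round maps $w$ to $w^+=w-\hat g/L$, where $\hat g=\sum_i\alpha_i^k\nabla f_i(w)$. Smoothness gives
\[
f(w^+)\le f(w)-\frac1{2L}\big(\norm{\nabla f(w)}^2-\norm{\hat g-\nabla f(w)}^2\big).
\]
By~\eqref{eq:bias},
\begin{equation}\label{eq:descent}
\E[f(w^+)\mid w]\le f(w)-\frac{v\bar\tau}{2L}\big(\norm{\nabla f(w)}^2-u\big).
\end{equation}
Apply the P\L{} inequality and iterate, using $0\le v\bar\tau/\kappa\le1$. This proves~\eqref{eq:contract}.

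Let $\Delta_s=2^{-s}\Delta$, and suppose the expected error is at most $2\Delta_s$ when stage $s$ starts. In this stage $u/(2\mu)=\Delta_s/2$, and the factor in~\eqref{eq:contract} is at most $1/3$. The stage therefore ends with expected error at most $\Delta_s/2+\frac13\cdot\frac32\Delta_s=\Delta_s$. By induction, the final expected error is at most $\epsilon$.

Since $\bar\tau\le1/v\le\frac43\teff(\mu\Delta_s)$, the expected duration of stage $s$ is at most
\[
\frac{\kappa\ln3}{v}+\bar\tau\le\frac43(1+\ln3)\,\kappa\,\teff(\mu\Delta_s)\le5\kappa\int_{\mu\Delta_s/2}^{\mu\Delta_s}\teff(u)\,\frac{du}u .
\]
The last step uses the monotonicity of $\teff$. These intervals have disjoint interiors and lie in $[\mu\epsilon/4,\mu\Delta]$. Summing over $s$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:mask}}

As $\hat\tau<\teff(u)$, there is an admissible tuple with $\norm{\bg}^2>u$ and $\norm{\bg}^2-r_j(g)^2\le\tau_j\norm{\bg}^2/\hat\tau$ for all $j$. Divide it by $\norm{\bg}$. The resulting tuple, still called $g$, satisfies
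\[
\norm{g_i-g_j}\le B_{ij}+\Gamma_{ij}/\sqrt u,\qquad r_j(g)^2\ge1-\tau_j/\hat\tau .
\]
By Gram--Schmidt, there are orthonormal vectors $o_1,\dots,o_h$ and integers $0=h_1\le\dots\le h_m=h<m$ such that $o_1,\dots,o_{h_j}$ span the same space as $\{g_i-g_1:i\le j\}$. Put $G_{ja}=\ip{g_j-g_1}{o_a}$ and $\bar G_a=\frac1m\sum_jG_{ja}$. Then $G_{ja}=0$ for $a>h_j$. Also $\bg-g_1=\sum_a\bar G_ao_a$, so $r_j(g)^2=\sum_{a>h_j}\bar G_a^2$.

Form a list of columns. Start with $n'$ copies of $\one$. Then, for $a=1,\dots,h$ in order, append $\lfloor(1-\sigma)n'\bar G_a^2\rfloor$ copies of the column $(G_{ja}/\bar G_a)_{j\in[m]}$; nothing is appended if $\bar G_a=0$. Let $\Phi$ consist of the last $n'$ columns of the list.

Each column has mean one, which is (i). Property (ii) follows from
\[
\sum_s(\Phi_{is}-\Phi_{js})^2\le(1-\sigma)n'\sum_a(G_{ia}-G_{ja})^2=(1-\sigma)n'\norm{g_i-g_j}^2 .
\]
Row $j$ vanishes in all columns coming from $a>h_j$. These are at the end of the list, and their number is at least $(1-\sigma)n'r_j(g)^2-m\ge(1-\sigma-\tau_j/\hat\tau)n'-m$. This gives (iii). \qed

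\subsection{Proof of Theorem~\ref{thm:lower}}

We build a chain function $F$, split it into client losses, embed these in high dimension, and bound the speed at which coordinates can be found.

\paragraph{Step 1: Parameters.} Replacing $f_i(w)$ by $a f_i(w/a')$, with $a,a'>0$, multiplies $L$ and $\mu$ by $a/a'^2$, $\Delta$ and $\epsilon$ by $a$, and $\Gamma$ by $a/a'$. It changes neither side of the claimed inequality. Let $\Lambda\ge1$ be the universal constant fixed in Step~5, and set $\kappa_0=192\Lambda$. We may then assume
\[
L=3\Lambda,\qquad\mu=\frac1{32K},\qquad\Delta=3K,\qquad\text{where } K=\frac{\kappa}{96\Lambda}\ge2 .
\]
For $b\ge1$ define
\[
t_b=(1-1/K)^{(b-1)/2},\qquad u_b=4t_b^2,\qquad\hat\tau_b=\teff(u_b)/2 .
\]
Note that $\sum_{b\ge1}t_b^2=K$. Let $N_0$ be the largest integer with $Kt_{N_0+1}^2\ge4\epsilon$. Since $4\epsilon\le K/2\le Kt_2^2$, we have $N_0\ge1$. By maximality,
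\begin{equation}\label{eq:lastlevel}
u_{N_0}\le16\,t_{N_0+2}^2<64\epsilon/K=2^{11}\mu\epsilon .
\end{equation}
Put $N=N_0+\lceil K\rceil$ and $\sigma=\tau_1/(2\tau_m)$. Fix an even integer $n\ge m/\sigma$, and let $M=Nn$. Since $\tau_j/\hat\tau_b\ge2\sigma$, we have for all $j$ and $b$
\begin{equation}\label{eq:lookahead}
1\le(\sigma+\tau_j/\hat\tau_b)\,n+m\le2n\tau_j/\hat\tau_b .
\end{equation}
Choose $\nu\in(0,1/10]$ and then $\varrho\ge2\sqrt K$ so that
\begin{equation}\label{eq:slack}
\vartheta:=\sqrt{1-\sigma}\,\frac{1+\nu}{1-\nu}<\big(1-\sqrt K/\varrho\big)^{1/2}.
\end{equation}
Let $\eta=\nu t_N/\sqrt n$. A last parameter $\delta\in(0,\eta/3]$ is chosen in Step~5. In this proof, constants in $O(\cdot)$ may depend on everything fixed so far, but not on $\delta$ or $d$.

\paragraph{Step 2: The chain.} Fix a smooth nondecreasing $\psi:\R\to[0,1]$ that is $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Fix a smooth $\beta$ with $-1\le\beta'\le0$, $\beta(D)=3-D$ for $D\le2$, and $\beta(D)=0$ for $D\ge4$. A symmetric mollification of $(3-D)_+$ has these properties.

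Write $x\in\R^M$ as blocks $x^1,\dots,x^N\in\R^n$. Let $z$ have blocks $z^b=t_b\one/\sqrt n$, so that $\norm z^2\le K$. Define
\[
D_0=0,\qquad D_b=\frac{\norm{x^b-z^b}^2}{t_b^2},\qquad
F(x)=\sum_{b=1}^Nt_b^2\big[D_b+\psi(D_{b-1})\beta(D_b)\big].
\]
All summands are nonnegative, $F(z)=0$, $F(0)\le3K$ and $F(x)\le\norm{x-z}^2+3K$.

The functions $y\mapsto\psi(\norm y^2)$ and $y\mapsto\beta(\norm y^2)$ and their first two derivatives are bounded independently of the dimension. Since $t_b\le t_{b-1}$, the Hessian of each summand is bounded by a universal constant. Each block occurs in at most two summands, so $F$ is $\ell$-smooth for a universal $\ell$.

The gradient in block $b$ is $2a_b(x^b-z^b)$, where
\[
a_b=1+\psi(D_{b-1})\beta'(D_b)+(1-1/K)\,\psi'(D_b)\beta(D_{b+1})\ge0,
\]
and the last term is absent for $b=N$. In particular,
\begin{equation}\label{eq:radial}
\ip{\nabla F(x)}{x-z}\ge0 .
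\end{equation}
We also have
\begin{equation}\label{eq:plF}
F(x)\le8K\norm{\nabla F(x)}^2 .
\end{equation}
To see this, call $b$ \emph{open} if $\psi(D_{b-1})=0$ or $D_b\ge4$. An open block has $a_b\ge1$ and summand $\norm{x^b-z^b}^2$. The open blocks thus contribute at most $\frac14\norm{\nabla F}^2$ to $F$. Any other block contributes at most $4t_b^2$. If there is such a block, let $b_0$ be the first index with $D_{b_0}>1/8$. All $b\le b_0$ are open, so $\norm{\nabla F}^2\ge t_{b_0}^2/2$. The blocks that are not open then contribute at most $4\sum_{b>b_0}t_b^2\le4(K-1)t_{b_0}^2\le8(K-1)\norm{\nabla F}^2$. This proves~\eqref{eq:plF}.

\paragraph{Step 3: The client losses.} A \emph{position in block $b$} is an integer $p=(b-1)n+k$ with $0\le k<n/2$. We also count $M$ as a final position, belonging to no block. For a position $p$ in block $b$, let
\[
\Omega_p=\{x\in\R^M:|x_s|<\eta\text{ for all }s>p\}.
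\]
On this open set, $(1-\nu)z_s\le|x_s-z_s|\le(1+\nu)z_s$ for $s>p$. Hence $D_b>1/4$, and $D_{b'}\in[0.81,1.21]$ for $b'>b$. We record three consequences, valid on $\Omega_p$.
\begin{enumerate}
\item[(a)] Each summand with $b'>b$ equals $3t_{b'}^2$. So $F$ depends only on the first $bn$ coordinates.
\item[(b)] We have $a_b\in[0,1]$, because $\psi'(D_b)=0$.
\item[(c)] We have $F\ge t_N^2/4$, so $\norm{\nabla F}^2\ge t_N^2/(32K)$ by~\eqref{eq:plF}.
\end{enumerate}

Let $\theta$ be a smooth odd function with $0\le\theta'\le1$, $\theta=0$ on $[-\delta,\delta]$, and $\theta'=1$ outside $[-2\delta,2\delta]$. Then $|\theta(y)|\le|y|$ and $|\theta(y)-y|\le2\delta$. For $0\le r\le M$, set
\[
\Theta_r(x)=(x_1,\dots,x_r,\theta(x_{r+1}),\dots,\theta(x_M)),\qquad F^{[r]}=F\circ\Theta_r .
\]
For a position $p$ in block $b$, let $\Phi^p$ be the matrix of Lemma~\ref{lem:mask} with parameters $u_b$, $\hat\tau_b$, $\sigma$ and $n'=bn-p$. Index its columns by $s=p+1,\dots,bn$. Define
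\[
F_{j,p}=F^{[p]}+\sum_{s=p+1}^{bn}\Phi^p_{js}\big(F^{[s]}-F^{[s-1]}\big),\qquad F_{j,M}=F .
\]
By Lemma~\ref{lem:mask}(i), the mean of $F_{j,p}$ over $j$ telescopes to $F^{[bn]}$. On $\Omega_p$ this equals $F$, by (a) and because $\Theta_{bn}$ maps $\Omega_p$ into itself.

We join these pieces with a partition of unity. Fix a smooth $\chi:\R\to[0,1]$ that is $1$ on $[-1/3,1/3]$ and $0$ outside $[-2/3,2/3]$. For each position $p$, let
\[
\omega_p(x)=\prod_{s>p}\chi(x_s/\eta),\qquad\pi_p=\omega_p-\omega_{p^-},
\]
where $p^-$ is the preceding position and $\pi_0=\omega_0$. The $\pi_p$ are nonnegative, sum to $\omega_M=1$, and do not depend on $\delta$. For $p<M$, the closed support of $\pi_p$ lies in $\Omega_p$. Therefore the smooth functions
\[
F_j=\sum_p\pi_pF_{j,p}
\qquad\text{satisfy}\qquad\frac1m\sum_jF_j=F\quad\text{on }\R^M .
\]

\paragraph{Step 4: Heterogeneity and locality.} Write $W_{ij}(x)=B_{ij}\norm{\nabla F(x)}+\Gamma_{ij}$. We first show that, for $\norm x\le3\varrho$,
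\begin{equation}\label{eq:hetF}
|F_i-F_j|\le O(\delta)\,W_{ij},\qquad\norm{\nabla F_i-\nabla F_j}\le(\vartheta+O(\delta))\,W_{ij}.
\end{equation}
We have $\norm{\Theta_r(x)-x}\le2\delta\sqrt M$, and the Jacobian of $\Theta_r$ is diagonal with entries in $[0,1]$. As $F$ is $\ell$-smooth, it follows that on this ball
\[
F^{[s]}-F^{[s-1]}=O(\delta),\qquad
\nabla\big(F^{[s]}-F^{[s-1]}\big)(x)=(1-\theta'(x_s))\,\partial_sF(x)\,\mathbf e_s+O(\delta),
\]
where $\mathbf e_s$ is the $s$th coordinate vector.

Fix a position $p$ in block $b$ and a point $x\in\Omega_p$ of the ball. By Lemma~\ref{lem:mask}(ii) and (c), $|\Phi^p_{is}-\Phi^p_{js}|\le O(1)W_{ij}(x)$. Hence $|F_{i,p}-F_{j,p}|\le O(\delta)W_{ij}$, and $\nabla(F_{i,p}-F_{j,p})$ is within $O(\delta)W_{ij}$ of
\[
V=\sum_{s=p+1}^{bn}(\Phi^p_{is}-\Phi^p_{js})\,(1-\theta'(x_s))\,\partial_sF(x)\,\mathbf e_s .
\]
Let $n'=bn-p$ and $H=2a_bt_b\sqrt{n'/n}$. For each $s$ in this sum, $|\partial_sF(x)|$ lies between $(1-\nu)H/\sqrt{n'}$ and $(1+\nu)H/\sqrt{n'}$. So $H\le\norm{\nabla F(x)}/(1-\nu)$. Also $H\le2t_b=\sqrt{u_b}$ by (b). Lemma~\ref{lem:mask}(ii) now gives
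\[
\norm V\le\sqrt{1-\sigma}\,(1+\nu)\,H\,\big(B_{ij}+\Gamma_{ij}/\sqrt{u_b}\big)\le\vartheta\,W_{ij}(x).
\]
Finally,
\[
\nabla(F_i-F_j)=\sum_{p<M}\pi_p\nabla(F_{i,p}-F_{j,p})+\sum_{p<M}(F_{i,p}-F_{j,p})\nabla\pi_p .
\]
Only positions with $x\in\Omega_p$ contribute, and $\nabla\pi_p=O(1)$. This proves~\eqref{eq:hetF}.

Next, let $P_q$ be the projection that sets all coordinates after the $q$th to zero. We show that, for a position $p$ in block $b$ and an integer $q\le M$,
\begin{equation}\label{eq:local}
|x_s|<\delta\ \text{ for all }s>p,\quad q\ge\min\{bn,\ p+2n\tau_j/\hat\tau_b\}
\quad\Longrightarrow\quad F_j(x)=F_j(P_qx).
\end{equation}
Indeed, $q\ge p$, and $\chi(x_s/\eta)=1$ for $s>p$. So each $\pi_{p'}$ has the same value at $x$ and at $P_qx$, and this value is zero for $p'>p$. For $p'\le p$, the function $F_{j,p'}$ is a linear combination of the $F^{[r]}$ with $r\le q$. This is clear if $p'$ is in an earlier block, and otherwise follows from Lemma~\ref{lem:mask}(iii) and~\eqref{eq:lookahead}. For $r\le q$ we have $\Theta_r(x)=\Theta_r(P_qx)$, because $\theta(x_s)=0$ for $s>q$. This proves~\eqref{eq:local}.

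\paragraph{Step 5: Embedding.} Fix a smooth $\zeta:\R\to[0,1]$ that is $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. For $U\in\R^{d\times M}$, define
\[
f_j^U(w)=\zeta(\norm w/\varrho)\,F_j(U^\top w)+\Lambda\,(\norm w-\varrho)_+^2 .
\]
The mean $f^U$ is given by the same formula with $F$ in place of $F_j$. Let $U$ have orthonormal columns and write $x=U^\top w$. Then $f^U\ge0$, $f^U(Uz)=0$ and $f^U(0)\le\Delta$. We check the remaining assumptions.

\emph{Smoothness.} For $\norm w\le3\varrho$ we have $\norm{x-z}\le4\varrho$, so $F(x)\le17\varrho^2$ and $\norm{\nabla F(x)}\le4\ell\varrho$. The gradient and Hessian of $\zeta(\norm w/\varrho)$ are bounded by universal multiples of $\varrho^{-1}$ and $\varrho^{-2}$. Hence there is a universal $\Lambda\ge\max\{1,4\ell\}$ such that the first term of $f^U$ has gradient norm at most $\Lambda\varrho$ and Hessian norm at most $\Lambda$ everywhere. This fixes $\Lambda$. The squared distance to a ball is $2$-smooth, so $f^U$ is $3\Lambda$-smooth.

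\emph{The P\L{} inequality.} If $\norm w\ge2\varrho$, then
\begin{equation}\label{eq:far}
\norm{\nabla f^U(w)}\ge2\Lambda(\norm w-\varrho)-\Lambda\varrho\ge\Lambda(\norm w-\varrho)\ge\Lambda\varrho ,
\end{equation}
so $f^U(w)\le(17+\Lambda)(\norm w-\varrho)^2\le18\norm{\nabla f^U(w)}^2$.

If $\norm w\le2\varrho$, then $\nabla f^U(w)=y_1+y_2$, where $y_1=U\nabla F(x)$ and $y_2$ is the gradient of the second term. The vector $y_2$ is a nonnegative multiple of $w$ and vanishes unless $\norm w>\varrho$. By~\eqref{eq:radial}, $\ip{y_1}{w}\ge\ip{\nabla F(x)}{z}\ge-\sqrt K\norm{y_1}$. Thus $\ip{y_1}{y_2}\ge-(\sqrt K/\varrho)\norm{y_1}\norm{y_2}$, and
\begin{equation}\label{eq:near}
\norm{\nabla f^U(w)}^2\ge\big(1-\sqrt K/\varrho\big)\big(\norm{y_1}^2+\norm{y_2}^2\big).
\end{equation}
By~\eqref{eq:plF} and $\varrho\ge2\sqrt K$, we get $f^U(w)\le8K\norm{y_1}^2+\norm{y_2}^2/(4\Lambda)\le16K\norm{\nabla f^U(w)}^2$. Since $18\le16K=1/(2\mu)$, the P\L{} inequality holds in both regions.

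\emph{Heterogeneity.} For $\norm w>3\varrho$, all the $f^U_j$ coincide. For $\norm w\le3\varrho$, inequalities~\eqref{eq:far} and~\eqref{eq:near}, together with $\Lambda\ge4\ell$, give $\norm{\nabla F(x)}\le(1-\sqrt K/\varrho)^{-1/2}\norm{\nabla f^U(w)}$. The product rule and~\eqref{eq:hetF} then give
\[
\norm{\nabla f_i^U(w)-\nabla f_j^U(w)}\le\frac{\vartheta+O(\delta)}{(1-\sqrt K/\varrho)^{1/2}}\,\big(B_{ij}\norm{\nabla f^U(w)}+\Gamma_{ij}\big).
\]
By~\eqref{eq:slack}, we can fix $\delta>0$, independently of $d$ and $U$, so that the fraction is at most one. Assumptions~\ref{as:het} and~\ref{as:loss} now hold for every $U$ with orthonormal columns.

\paragraph{Step 6: The speed of discovery.} Let $A_b=\frac18\sum_{b'\le b}\hat\tau_{b'}$, with $A_0=0$. For $b\le N$ and $T\in[A_{b-1},A_b)$, define
\[
p(T)=(b-1)n+\big\lfloor4n(T-A_{b-1})/\hat\tau_b\big\rfloor ,
\]
which is a position in block $b$. Set $p(T)=M$ for $T\ge A_N$. The function $p$ is nondecreasing. For $T\in[A_{b-1},A_b)$ and every client $j$,
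\begin{equation}\label{eq:clock}
p(T+\tau_j)\ge\min\{bn,\ p(T)+2n\tau_j/\hat\tau_b\}.
\end{equation}
Indeed, if $T+\tau_j\ge A_b$, the left side is at least $bn$. Otherwise $p$ increases by at least $4n\tau_j/\hat\tau_b-1$, and~\eqref{eq:lookahead} applies.

Fix an algorithm that guarantees expected error at most $\epsilon$. Let $Q(d)$ be a polynomial bound on its number of queries before time $A_{N_0}$. Draw $U$ uniformly among matrices with orthonormal columns $U_1,\dots,U_M$, independently of the seed.

Consider a \emph{simulated run}, in which a query sent to client $j$ at time $T$ is answered using $f_j^{UP_q}$ with $q=p(T+\tau_j)$. An answer delivered by time $T$ involves only the first $p(T)$ columns. Hence everything the algorithm does up to time $T$ in this run is a function of the seed and $U_1,\dots,U_{p(T)}$.

Let $\mathcal E$ be the following event: in the simulated run, every point $w$ with $\norm w\le3\varrho$ that is queried or output at a time $T<A_{N_0}$ satisfies $|\ip{U_s}{w}|<\delta$ for all $s>p(T)$. To bound its probability, fix $s$ and condition on the seed and $U_1,\dots,U_{s-1}$. This determines all points produced at times with $p(T)<s$. The column $U_s$ is uniform on the unit sphere of a subspace of dimension greater than $d-M$. A uniform unit vector in $\R^{d'}$ has inner product at least $a>0$ with a given unit vector with probability at most $e^{-d'a^2/2}$~\cite[Lemma~2.2]{ball}. A union bound gives
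\[
\Pr(\mathcal E^c)\le2M(Q(d)+1)\exp\Big(-\frac{(d-M)\delta^2}{18\varrho^2}\Big).
\]
Choose $d$ so that this is at most $1/4$.

On $\mathcal E$, consider a simulated query $(j,w)$ sent at a time $T<A_{N_0}$, and let $q=p(T+\tau_j)$. If $\norm w>3\varrho$, then $f_j^U$ and $f_j^{UP_q}$ agree near $w$, because $\zeta$ vanishes there. Otherwise they agree near $w$ by~\eqref{eq:local} and~\eqref{eq:clock}, since the hypothesis on $x$ in~\eqref{eq:local} is an open condition. In both cases the simulated answer is the true answer. By induction over the answers in order of delivery, the true and simulated runs coincide before time $A_{N_0}$.

\paragraph{Step 7: Conclusion.} Suppose $\mathcal E$ holds and the algorithm outputs $\hat w$ at a time $T<A_{N_0}$. If $\norm{\hat w}>2\varrho$, then $f^U(\hat w)\ge\Lambda\varrho^2\ge K\ge4\epsilon$. Otherwise $U^\top\hat w\in\Omega_{p(T)}$, and $p(T)$ is in a block $b\le N_0$. By (a),
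\[
f^U(\hat w)\ge3\sum_{b'=N_0+1}^{N}t_{b'}^2\ge3(1-e^{-1})K\,t_{N_0+1}^2\ge4\epsilon .
\]
By Markov's inequality, $\Pr(f^U(\hat w)\ge4\epsilon)\le1/4$. So the algorithm stops before $A_{N_0}$ with probability at most $1/2$. For some $U$, its expected stopping time is therefore at least $A_{N_0}/2$.

It remains to estimate $A_{N_0}$. The function $\teff$ is nonincreasing, $\ln(u_{b-1}/u_b)\le2/K$, and $u_1=4\ge\mu\Delta$. With~\eqref{eq:lastlevel}, we obtain
\[
A_{N_0}=\frac1{16}\sum_{b=1}^{N_0}\teff(u_b)\ge\frac K{32}\int_{u_{N_0}}^{u_1}\teff(u)\,\frac{du}u\ge\frac K{32}\,I(2^{11}\epsilon).
\]
As $K=\kappa/(96\Lambda)$, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:cover}}

Let $g$ be admissible with $\norm{\bg}^2>u$. Summing the pairwise bounds along paths gives $\norm{g_i-g_j}\le d_u(i,j)\norm{\bg}$. Replace each $g_j$ by the vector of a $d_u$-nearest client in $[k]$, and average. This shows $r_k(g)\le\rho_k(u)\norm{\bg}$, which gives the upper bound. If $B=0$, then $\rho_k(u)=\rho_k(u/4)/2$, so $k=k(u/4)$ has $1-\rho_k(u)^2\ge3/4$.

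The lower bound follows from Lemma~\ref{lem:compare} if $k(2u)=1$. Otherwise let $k=k(2u)-1$, so that $\rho_k(2u)\ge1$. The scalars
\[
g_j=\frac{\sqrt{2u}}{\rho_k(2u)}\,\min_{i\le k}d_{2u}(i,j)
\]
have mean $\sqrt{2u}$ and satisfy $|g_i-g_j|\le\sqrt{2u}\,d_{2u}(i,j)$, so they are admissible. They vanish for $j\le k$. Hence the first $k$ ratios in Definition~\ref{def:eff} are zero, and the others are at most $2/\tau_{k+1}$. \qed

\subsection{Proof of Proposition~\ref{prop:sep}}

Inequality~\eqref{eq:mixing} and Lemma~\ref{lem:compare} give $\teff\le2\sqrt m$. For the tuple~\eqref{eq:badtuple}, the quantity $1-r_k(g)^2/\norm{\bg}^2$ is at most $2j/m$ for $k\le j$, and at most $1$ for $k>j$. Taking $j=\sqrt m$ and $\norm e\to\infty$ gives $\teff\ge\sqrt m/2$. The first claim follows from~\eqref{eq:main}.

Now consider an algorithm that always waits for a set whose slowest member is $j$. Change the delays to $j$ for the clients $i\le j$ and to $m$ for the others. Its runtime does not change. For the new delays, the tuple~\eqref{eq:badtuple} gives $\teff\ge m/2$, and Theorem~\ref{thm:lower} proves the second claim. \qed

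\subsection{Proof of Proposition~\ref{prop:nc}}

For the upper bound, take a feasible point of~\eqref{eq:sdp} at $u=\epsilon/2$ with $v\ge3/(4\teff(u))$. Run $R=\lceil4L\Delta/(v\bar\tau\epsilon)\rceil$ rounds from $w_0=0$. Inequality~\eqref{eq:descent} does not use the P\L{} condition, and summing it gives
\[
\frac1R\sum_{r=0}^{R-1}\E\norm{\nabla f(w_r)}^2\le u+\frac{2L\Delta}{v\bar\tau R}\le\epsilon .
\]
Output one of these iterates uniformly at random. The expected time is $R\bar\tau\le(4L\Delta/\epsilon+1)/v$.

For the lower bound, put $\mu=2^{11}\epsilon/\Delta$, so that $\kappa\ge\kappa_0$. On $\mu$-P\L{} instances, the guarantee $\E\norm{\nabla f(\hat w)}^2\le\epsilon$ implies $\E f(\hat w)-f^\star\le2^{-12}\Delta$. By Theorem~\ref{thm:lower}, this takes time at least $c\kappa I(\Delta/2)\ge c\kappa\,\teff(\mu\Delta)\ln2$. Substituting $\mu$ gives the claim. \qed

\end{document}
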